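# Score Priors behind Deep Decoders: Instance-Optimal Measurement Bounds for Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many Gaussian measurements efficient recovery requires when an arbitrary prior, known through a learned score, feeds a wide random ReLU decoder of depth $L$. If $h(r)$ is the entropy of the prior around the signal at scale $r$, the answer is $\max_r(1+Lr)h(r)$. The upper bound is a polynomial-time algorithm that needs only $L^2$-accurate scores. The lower bound is unconditional and holds for every prior. It covers all algorithms that use the decoder through a number of forward and backward passes bounded by a small power of its width. For a score trained on layer $\ell$ of a depth-$d$ generator with $k$ inputs, the bounds match up to constants, at $kd\log(\ell+2)/(\ell+1)$. Optimizing over the same layer without the score requires $\Omega(kd)$ measurements.

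## 1 Introduction

This paper studies inverse problems in which the prior is a generative network $G=G_2\circ G_1$. CSGM (Bora et al., 2017) searches over the input of $G$. Intermediate Layer Optimization (ILO; Daras et al., 2021) searches over the input of $G_2$, which enlarges the set of representable signals. Daras et al. (2022) regularize that search with a score-based model trained on the intermediate layer, and call the method SGILO.

Their experiments show that the learned prior helps most when measurements are scarce, and that it helps more at deeper layers. Their theorem explains neither effect. It treats a flat prior and constant depth, and realistic intermediate priors are left open. Information theory cannot explain these effects for signals in the range of $G$ either, because the score of a layer is then a function of the generator.

*We show that, for random decoders, the benefit of the score is computational, and we quantify it for every prior.* A deep decoder makes coarse information expensive. Resolving one nat at scale $r$ behind $L$ layers costs about $1+Lr$ measurements. A learned score attains this price, and no black-box method can beat it.

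**Our Contributions:**

1. We give a polynomial-time score-guided algorithm for an arbitrary intermediate prior. It assumes no log-concavity or smoothness, and the prior need not lie in the range of $G_1$.
2. We prove a lower bound that matches it prior by prior, up to logarithmic factors.
3. We obtain the exact order of the measurement complexity as a function of the layer carrying the score. This separates score guidance from both CSGM and ILO (Table 1).

| Method | Access to $G_1$ | Access to $G_2$ | Measurements |
|---|---|---|---|
| CSGM, Langevin in $\mathbb R^k$, ILO at layer $\ell$ | passes | unrestricted | $\Omega(kd)$ |
| Score at layer $\ell$ | learned score | passes | $\Theta\big(kd\frac{\log(\ell+2)}{\ell+1}\big)$ |
| Exhaustive search | unrestricted | unrestricted | $\Theta(k\log d)$ |

*Table 1. Measurement complexity at constant signal-to-noise ratio for a random generator of depth $d$, split after layer $\ell$. The first row assumes that $\ell$ exceeds a constant.*

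## 2 Score-Guided Recovery through a Random Decoder

**Setting.** A random network of depth $L$ and width $w$ is a composition of the layers $x\mapsto\sqrt{2/n_i}\,\mathrm{ReLU}(W_ix)$. The $W_i$ have independent standard Gaussian entries, and $w=n_1\le\dots\le n_L=n$. Let the decoder $F:\mathbb R^p\to\mathbb R^n$ be such a network. We observe
$$y=AF(x^*)+\tau\zeta,\qquad x^*\sim\mu,$$
where $A\in\mathbb R^{m\times n}$ and $\zeta$ are standard Gaussian. The prior $\mu$ lives on, or very near, the unit sphere.

The image of the sphere under $F$ has diameter of order $1/L$, so errors and noise are measured against $1/L$. A *pass* at $x$ returns $F(x)$ and the Jacobian $DF(x)$.

**The learned prior.** Put $\mu_\sigma=\mu*\mathcal N(0,\sigma^2I)$. The algorithm has functions $\hat s_\sigma$ with
$$\mathbb E_{\mu_\sigma}\|\hat s_\sigma-\nabla\log\mu_\sigma\|^2\le\epsilon_s^2/\sigma^2. \tag{1}$$
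The local entropy and the complexity of a signal are
$$h(x,r)=\log\frac1{\mu(B(x,r))},\qquad M_\epsilon(x)=\sup_{r\ge\epsilon}\,(1+Lr)\,h(x,r).$$

**The algorithm.** Like SGILO, our method alternates gradient steps in the intermediate layer with calls to the score. Suppose the current error is at most $r$. We back-propagate the residual of fresh measurements through the Jacobian, averaged over a ball of radius of order $r$. We then rescale the result, add a little noise, and denoise. Each round halves $r$.

## 3 Theoretical Results

Our main theorem holds for every prior. Formal versions of both results are in Appendix A.

**Theorem 3.1 (Informal).** *Let the noise and the target error be $\epsilon=c/L$, and let $\epsilon_s\le1$. Let the width be at least a large polynomial in $p,L,m,T$, and assume $m\ge(1+L\operatorname{diam}\operatorname{supp}\mu)\cdot\mathrm{polylog}$.*

1. *A polynomial-time algorithm recovers $F(x^*)$ whenever $M_{c'\epsilon}(x^*)\le m/\mathrm{polylog}$, outside an event of probability $0.02$.*
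2. *Every algorithm that makes $T$ passes fails whenever $M_{C\epsilon}(x^*)\ge m\cdot\mathrm{polylog}$, outside an event of probability $0.02$. This holds even if it knows $\mu$ and has unlimited computation.*

*Here $\mathrm{polylog}$ denotes a constant times a fixed power of $\log(2TpL)$.*

**Theorem 3.2 (Informal).** *Let $G$ be a sufficiently wide random generator of depth $d$, with input uniform on $S^{k-1}$. With polynomially many passes, the measurement complexities are those of Table 1.*

For example, a score at the middle layer lowers the requirement from order $kd$ to the statistical optimum $k\log d$.

**Sketch of the proof:** Two inputs at angle $r$ leave the decoder at angle about $r/(1+Lr)$. Only a fraction $1/(1+Lr)$ of the energy of their difference is linear in the input. The averaged Jacobian extracts this fraction, and the Gaussian measurements turn the rest into Gaussian noise. A smoothed gradient step is therefore close in total variation to $x^*+\sigma\zeta$, the distribution on which the score was trained.

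For the converse, an algorithm learns a hidden weight matrix only on the span of its queries. Any such span captures only the low-degree part of the features of $x^*$, unless $x^*$ lies in one of a few balls of radius $r$. Until that happens, each measurement reveals about $1/(Lr)$ nats. Finding the right ball takes $h(x^*,r)$ nats.

## 4 Related Work

The study of random generative priors began with Hand & Voroninski (2018) and Huang et al. (2021). Daskalakis et al. (2020) and Cocola (2022) weakened the expansion assumptions. These works use $k\,\mathrm{poly}(d)$ measurements up to logarithms of the widths, and have no learned prior. Aubin et al. (2020) compute message-passing thresholds at fixed depth and proportional widths. Depth in random ReLU networks is also the subject of the preprint arXiv:2612.30696. We have not compared it with the endpoint cases $\ell\in\{0,d\}$, and we claim no priority for those cases.

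Jalal et al. (2021) prove that posterior sampling is instance-optimal, with a measurement count given by an approximate covering number at the target scale. Their result ignores computation. Theorem 3.1 is a computational counterpart in which all scales contribute.

Sampling the posterior from scores is hard in general (Gupta et al., 2024). Positive results for linear measurements restrict the operator or the prior (Bruna & Han, 2024; Xun et al., 2025; Lee et al., 2026). Our algorithm aims at recovery, for arbitrary priors and through a nonlinear decoder.

Several of our tools are borrowed:

- The ReLU kernel is due to Cho & Saul (2009). Large-depth estimates like Lemma B.1 appear in Hayou et al. (2019) and Buchanan et al. (2021).
- Smoothing over a ball follows Flaxman et al. (2005). Damian et al. (2023) use smoothing to amplify a weak signal.
- Feeding a Gaussian-like residual to a denoiser is the idea behind D-AMP (Metzler et al., 2016). Lemma B.5 uses the identity of Verdú (2010).
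- The lower bound draws on the truncated likelihoods of Simchowitz et al. (2018), the two-copy method of Diaconis & Freedman (1984), and a conditioning loop like the spread argument of Alweiss et al. (2021).

## 5 Conclusions

We characterized the measurement cost of efficient recovery with an arbitrary score prior behind a random decoder. Deeper priors are provably stronger, and the gain comes from the score.

The results have limits. The decoder is Gaussian and wide. The lower bounds count passes and do not exclude a fast algorithm that reads every weight. We do not charge for training the score. Finally, the upper bound recovers the signal but does not sample the posterior inside the error ball, so mixing of the SGILO chain itself remains open.

## References

- Alweiss, Lovett, Wu, Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.
- Aubin, Loureiro, Baker, Krzakala, Zdeborová. Exact asymptotics for phase retrieval and compressed sensing with random generative priors. *MSML*, 2020.
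- Bora, Jalal, Price, Dimakis. Compressed sensing using generative models. *ICML*, 2017.
- Bruna, Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.
- Buchanan, Gilboa, Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021.
- Cho, Saul. Kernel methods for deep learning. *NIPS*, 2009.
- Cocola. Signal recovery with non-expansive generative network priors. *NeurIPS*, 2022.
- Damian, Nichani, Ge, Lee. Smoothing the landscape boosts the signal for SGD. *NeurIPS*, 2023.
- Daras, Dean, Jalal, Dimakis. Intermediate layer optimization for inverse problems using deep generative models. *ICML*, 2021.
- Daras, Dagan, Dimakis, Daskalakis. Score-guided intermediate layer optimization: Fast Langevin mixing for inverse problems. *ICML*, 2022.
- Daskalakis, Rohatgi, Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. *NeurIPS*, 2020.
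- Diaconis, Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- Flaxman, Kalai, McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
- Gupta, Jalal, Parulekar, Price, Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- Hand, Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.
- Hayou, Doucet, Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.
- Huang, Hand, Heckel, Voroninski. A provably convergent scheme for compressive sensing under random generative priors. *J. Fourier Anal. Appl.*, 2021.
- Jalal, Karmalkar, Dimakis, Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.
- Lee, Xu, Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.
- Metzler, Maleki, Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.
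- Simchowitz, El Alaoui, Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- *The information cost of depth in random ReLU networks.* arXiv:2612.30696, 2026.
- Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
- Xun, Gupta, Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*, 2025.

## A Formal statement

The letters $C,c$ and the symbols $\lesssim,\asymp$ involve only absolute constants. Throughout, $p\ge6$, $0<\epsilon\le1/(L+1)$, and $\mu$ is supported on the shell $|\|x\|-1|\le10^{-4}\epsilon^3$. The prior and the learned scores are fixed, while $F,A,x^*,\zeta$ are independent. Algorithms use real arithmetic and output $\hat X\in\mathbb R^n$.

**Theorem A.1.** *Let $\tau\le\epsilon$, let $x_0$ be a unit vector, and let $r_0\in[\epsilon,3]$. Put $r_t=2^{-t}r_0$, where $t\ge0$ ranges over the indices with $r_t>\epsilon/2$. Given numbers $H_t\ge\log(10/r_t)$, define*
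$$\mathcal X=\{x:\ \|x-x_0\|\le r_0,\ \ h(x,r_t/1000)\le H_t\text{ for all }t\}.$$
*Assume (1), $w\ge(pm/\epsilon)^C$ and*
$$m\ge C\sum_t(t+1)(1+Lr_t)H_t.$$
*There is a polynomial-time algorithm, given these parameters, that makes $\mathrm{poly}(m/\epsilon)$ score calls and $\mathrm{poly}(pm/\epsilon)$ passes and satisfies*
$$\Pr\big[x^*\in\mathcal X,\ \|\hat X-F(x^*)\|>\epsilon\big]\le0.01+\epsilon_s^2\sum_t1/H_t.$$
*The case $L=0$, where $F$ is the identity, is included and has no width condition.*

**Theorem A.2.** *Let $L\ge1$ and $\tau\in(0,1]$.*

*(a) Let $r\in(0,1]$, $H\ge C\log^4(2TL)$ and $\lambda=1+\log(TL)/\log H$. Let $j\le L$ satisfy $jr\ge C\sqrt\lambda$. Assume*
$$w\ge\big(pTLm\log(3/\tau)\big)^C,\qquad m\le c\,LrH/\sqrt\lambda.$$
*Consider any algorithm that knows $\mu,A,y$ and all weights except $W_j$, and adaptively obtains $T$ products $W_jv$. Then*
$$\Pr\big[h(x^*,r)\ge H,\ \|\hat X-F(x^*)\|\le c/L\big]\le e^{-H/5}+e^{-w^{1/50}}.$$

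*(b) Let $\epsilon\le c/L$ and $w\ge(p/\epsilon)^C$. For every $H$ and every estimator, even one that knows all weights,*
$$\Pr\big[h(x^*,C\epsilon)\ge H,\ \|\hat X-F(x^*)\|\le2\epsilon\big]\le\Big(1+\frac C{L^2\tau^2}\Big)^{m/2}e^{-H/2}+e^{-w^{1/30}}.$$

When the other weights are known, a pass costs $p+1$ products with $W_j$. Part (a) therefore covers algorithms that make passes. It also allows exponentially small noise.

**Theorem A.3.** *Fix $a\ge1$ and let $k\to\infty$. Let $G$ be a random network on $\mathbb R^k$ of depth $2\le d\le k$ and width at least $k^C$. Write $G=G_2\circ G_1$, where $G_1:\mathbb R^k\to\mathbb R^p$ consists of the first $\ell$ layers, $0\le\ell\le d$. Observe $y=AG(z^*)+\epsilon\zeta$, where $z^*$ is uniform on $S^{k-1}$ and $\epsilon=c_0/d$ for a small absolute constant $c_0$. Put*
$$m_\ell=kd\,\frac{\log(\ell+2)}{\ell+1}.$$

1. *Suppose $G_2$ has width at least $p^C$ and $m\ge Cm_\ell$. Given scores for the law of $G_1(z^*)$ with $\epsilon_s\le1$, a polynomial-time algorithm attains error $\epsilon$ with probability $0.98$. It makes one pass through $G_1$ and $\mathrm{poly}(p)$ passes through $G_2$.*
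2. *Suppose $pT\le k^a$, $G_2$ has width at least $(pT)^C$, and $m\le c\,m_\ell/\sqrt a$. An algorithm that knows $G_1$ and makes $T$ passes through $G_2$ attains error $2\epsilon$ with probability $o(1)$.*
3. *Suppose $T\le k^a$, $G$ has width at least $(kT)^C$, $\ell\ge C\sqrt a$, and $m\le c\,kd/\sqrt a$. An algorithm that knows $G_2$ and makes $T$ passes through $G_1$ attains error $2\epsilon$ with probability $o(1)$.*

Parts 2 and 3 also rule out posterior sampling once $m\ge Ck\log d$. Indeed, part 1 with $\ell=d$ gives an estimator of error $\epsilon$. A posterior sample is exchangeable with $G(z^*)$ given the data and weights, so it has error at most $2\epsilon$ with probability $0.96$.

## B Proof

### B.1 Overview

Section B.2 describes the geometry of the decoder. Sections B.3 and B.4 show that a smoothed gradient is a noisy copy of the signal, and Section B.5 deduces Theorem A.1. Section B.6 bounds what a subspace of queries can capture, Section B.7 removes adaptivity, and Section B.8 deduces Theorem A.2. Section B.9 derives the remaining statements.

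### B.2 Preliminaries on random ReLU networks

Define
$$\kappa(\cos\theta)=\frac{(\pi-\theta)\cos\theta+\sin\theta}\pi,\qquad K_L=\kappa^{\circ L},\qquad\theta_L=\arccos K_L(\cos\theta).$$
For unit inputs with inner product $q$, the outputs of one layer have expected inner product $\kappa(q)$. By the Hermite expansion, $\kappa$ is a power series with nonnegative coefficients summing to one, and hence so is $K_L$. Since $\kappa'(\cos\theta)=1-\theta/\pi$, each $K_L$ is nondecreasing, convex and 1-Lipschitz on $[-1,1]$.

**Lemma B.1.** *For all $L\ge0$:*

1. *$\theta_L\asymp\theta/(1+L\theta)$ on $[0,\pi]$.*
2. *$K_L'(\cos\theta)\lesssim(1+L\theta)^{-3}$ on $[0,\pi]$, with a matching lower bound on $[0,\pi/2]$.*
3. *$\big|\frac d{d\theta}\log K_L'(\cos\theta)\big|\lesssim1/\theta$ on $(0,\pi/2]$.*

*Proof.* We have $0<\theta_1<\theta$ on $(0,\pi]$, and Taylor expansion gives $\theta_1=\theta-\theta^2/(3\pi)+O(\theta^3)$. Thus $1/\theta_1-1/\theta\asymp1$. Summing along the iteration proves item 1.

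On $(0,\pi/2]$ the same expansion gives $1-\theta/\pi=(\theta_1/\theta)^3e^{O(\theta^2)}$. Since $\sum_i\theta_i^2\lesssim1$,
$$K_L'(\cos\theta)=\prod_{i<L}(1-\theta_i/\pi)\asymp(\theta_L/\theta)^3.$$
Convexity extends the upper bound to $[0,\pi]$.

Finally, $d\theta_i/d\theta=K_i'(\cos\theta)\sin\theta/\sin\theta_i\lesssim(1+i\theta)^{-2}$. Differentiating the logarithm of the product and summing over $i$ proves item 3. ∎

Integrating item 2 gives, for $L\ge1$ and $\theta\le\pi/2$,
$$K_L(\cos\theta)-K_L(0)\lesssim1/(L^3\theta). \tag{2}$$

**Lemma B.2.** *Let $w\ge(2pL)^C$, for any $p\ge1$. With probability at least $1-e^{-w^{1/30}}$, the network $F$ is 2-Lipschitz and*
$$|\langle F(x),F(x')\rangle-K_L(\langle x,x'\rangle)|\le\delta:=w^{-1/5}\quad\text{for all unit }x,x'.$$

*Proof.* Consider one layer $f$ with $n$ rows, restricted to a fixed subspace of dimension at most $2p\le t:=n^{1/20}$. Let $w_i$ be the projected rows. At almost every $x$,
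$$Df(x)^\top Df(x)=\frac1n\sum_iw_iw_i^\top+\frac1n\sum_i\operatorname{sgn}\langle w_i,x\rangle\,w_iw_i^\top.$$
Outside probability $(n+1)e^{-t}$, all $\|w_i\|^2\le Ct$ and the first term has norm at most $1+n^{-1/4}$.

Condition on the rows up to sign. For each of at most $(n+1)^{2p}$ sign patterns, every entry of the second term is a Rademacher sum with coefficients at most $Ct/n$. By Hoeffding's inequality, its absolute value exceeds $n^{-1/4}/t$ with probability at most $2e^{-cn^{0.3}}$. After a union bound, $f$ is $(1+n^{-1/4})$-Lipschitz on the subspace.

Bernstein's inequality on an $n^{-1/4}$-net then gives $\langle f(x),f(x')\rangle=\kappa(\langle x,x'\rangle)+O(n^{-1/4})$ for all unit $x,x'$ in the subspace. The total failure probability is at most $2ne^{-t}$.

The layers before layer $i$ are linear on each of at most $(n_i+1)^{pL}$ cones. Apply the above to the span of the images of each pair of cones, and take a union bound over pairs and layers. Lipschitz constants and norm distortions multiply. Errors in the cosines add, because $\kappa$ is 1-Lipschitz. The total error is $O(Lw^{-1/4})\le\delta$. ∎

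### B.3 Smoothing the Jacobian

Until the end of Section B.5 we work on the event of Lemma B.2. A quantity is *negligible* if it can be made smaller than any fixed power of $\epsilon/(pm)$ by raising the exponents in the width and the number of passes.

Fix a unit vector $x$, a radius $r\in[\epsilon/2,3]$, and a large absolute constant $C_0$. Set
$$(\rho,P)=\begin{cases}(C_0r,\ I-xx^\top)&\text{if }C_0r\le1,\\(\pi/2,\ I)&\text{otherwise.}\end{cases}$$
Let $u$ and $\xi$ be uniform on the unit ball and the unit sphere of the range of $P$. Write $x_u=x\cos\rho+u\sin\rho$, and define
$$J=\mathbb E\,DF(x_u)P,\qquad a(x')=\mathbb E\,K_L'(\langle x_u,x'\rangle),\qquad\alpha=a(x),\qquad\bar\alpha=a(x_\xi).$$
By symmetry, $\bar\alpha$ does not depend on $\xi$. Both $\alpha$ and $\bar\alpha$ are explicit one-dimensional integrals.

**Lemma B.3.** *For unit $x'$, up to negligible errors,*
$$J^\top F(x')=a(x')Px',\qquad J^\top J=\bar\alpha P.$$
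*Moreover $\bar\alpha\lesssim\alpha\asymp(1+Lr)^{-3}$. If $\angle(x,x')\le2r$, then $|a(x')/\alpha-1|\le10^{-4}$.*

*Proof.* Let $q\ge5$ be the rank of $P$. The divergence theorem gives $\mathbb E\nabla f(u)=q\,\mathbb E[f(\xi)\xi]$ for Lipschitz $f$. Hence $J=\frac q{\sin\rho}\mathbb E[F(x_\xi)\xi^\top]$. Lemma B.2 and a second use of the divergence theorem yield
$$J^\top F(x')=\frac q{\sin\rho}\mathbb E[K_L(\langle x_\xi,x'\rangle)\xi]+O(q\delta/\rho)=a(x')Px'+O(q\delta/\rho).$$
Inserting $x'=x_\xi$ into the formula for $J$ gives $J^\top J=q\bar\alpha\,\mathbb E\xi\xi^\top+O(q^2\delta/\rho^2)$, and $q\,\mathbb E\xi\xi^\top=P$.

Put $u_1=\langle u,\xi\rangle$, so that $\langle x_u,x_\xi\rangle=1-(1-u_1)\sin^2\rho$. Lemma B.1 gives
$$\bar\alpha\lesssim(1+L\rho)^{-3}\,\mathbb E(1-u_1)^{-3/2}\lesssim(1+Lr)^{-3},$$
because $u_1$ has density $O\big(\sqrt q\,(1-u_1^2)^{(q-1)/2}\big)$.

If $P=I$, then $a$ is constant and at least $K_L'(0)/2$, which proves the remaining claims. Otherwise $\alpha=K_L'(\cos\rho)$, and $\arccos\langle x_u,x'\rangle\in[\rho-2r,\rho+2r]$. Lemma B.1(3) then gives $a(x')/\alpha=1+O(1/C_0)$. ∎

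The algorithm uses an empirical average $\hat J$ of independent copies of $DF(x_u)P$. Each has squared Frobenius norm at most $4p$. By Chebyshev's inequality, polynomially many passes make $\hat J-J$ negligible, except with negligible probability.

### B.4 A gradient is a noisy copy of the signal

By adding noise to $y$, we may assume $\tau\in[\epsilon,2\epsilon]$. Take a fresh block $(A',y')$ of $m'$ measurements and form
$$e=y'-A'F(x),\qquad g=\frac{\hat J^\top A'^\top e}{m'\alpha},\qquad\nu=\frac{\|e\|}{m'\alpha}.$$

**Lemma B.4.** *Fix $x^*$ with $\|x-x^*\|\le r$. With probability at least $1-2\exp(-cm')$ over $e$, the conditional law of $g$ given $e$ is Gaussian with, up to negligible errors,*
$$\text{mean }\ \chi P(x^*-x),\qquad\text{covariance }\ \nu^2(\bar\alpha P-ff^\top).$$
*Here $|\chi-1|\le10^{-3}$, $\|f\|^2\lesssim\alpha$, and $\nu^2\alpha\lesssim r^2(1+Lr)/m'$.*

*Proof.* Let $\Delta=F(x^*)-F(x)$ and $\varsigma^2=\|\Delta\|^2+\tau^2$. We have $\angle(x,x^*)\le2r$ and $\epsilon\lesssim r/(1+Lr)$. Lemmas B.1 and B.2 therefore give $\varsigma\lesssim r/(1+Lr)$.

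The residual has law $\mathcal N(0,\varsigma^2I)$. Conditioning row by row gives
$$A'^\top e\mid e\ \sim\ \mathcal N\Big(\frac{\|e\|^2}{\varsigma^2}\Delta,\ \|e\|^2\big(I-\Delta\Delta^\top/\varsigma^2\big)\Big).$$
With the stated probability, $\|e\|^2/(m'\varsigma^2)$ is within $10^{-4}$ of one.

Either $Px=0$ or $a$ is constant. In both cases, Lemma B.3 and homogeneity give $\hat J^\top\Delta=a(x^*/\|x^*\|)P(x^*-x)$ up to a negligible error. This identifies the mean. The covariance follows with $f=\hat J^\top\Delta/\varsigma$. Finally, $\nu^2\alpha\le2\varsigma^2/(m'\alpha)\lesssim r^2(1+Lr)/m'$. ∎

### B.5 Halving the error

Let $D_\sigma(v)=v+\sigma^2\nabla\log\mu_\sigma(v)$ be the posterior mean, and put $\hat D_\sigma(v)=v+\sigma^2\hat s_\sigma(v)$.

**Lemma B.5.** *Suppose $h(x^*,r')\le H$, and let $\sigma^{-2}$ be uniform on $[H/r'^2,2H/r'^2]$. Then*
$$\mathbb E_{\sigma,\zeta}\|D_\sigma(x^*+\sigma\zeta)-x^*\|^2\le4r'^2.$$

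*Proof.* Consider $Y_s=sx+B_s$ on $[0,S]$, where $B$ is Brownian motion and $S=2H/r'^2$. For $x\sim\mu$, the drift of $Y$ in its own filtration is $D_{1/\sqrt s}(Y_s/s)$. For $x=x^*$ it is $x^*$. Both drifts are bounded. By Girsanov's theorem, the relative entropy of the second law with respect to the first is
$$\frac12\int_0^S\mathbb E\|D_{1/\sqrt s}(x^*+\zeta/\sqrt s)-x^*\|^2\,ds.$$
The first law dominates $e^{-H}$ times a mixture over $B(x^*,r')$. By convexity, the relative entropy is at most $H+Sr'^2/2=2H$. Restrict the integral to $[S/2,S]$. ∎

**Proof of Theorem A.1.** Round $t$ starts from a unit vector $x$ with $\|x-x^*\|\le r:=r_t$. Put $H=H_t$, $r'=r/1000$, and $m'=\lceil C(1+Lr)H\rceil$. The round computes $\hat J$ and then does the following.

1. Repeat $t+10$ times. Draw $\sigma$ as in Lemma B.5, and compute $g,\nu$ from a fresh block. For every $(\hat\chi,\hat b)$ in a grid of mesh $c\sigma$ in $[1/2,2]\times[-2,2]$, draw
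$$v\sim\mathcal N\big(g/\hat\chi+\hat bx,\ \sigma^2I-\nu^2\bar\alpha P/\hat\chi^2\big)$$
and add $\hat D_\sigma(v)$ to a list. Skip grid points where this covariance is not positive semidefinite.
2. Compute $g$ from one more block. Take the list element closest to $x+g$ and normalize it.

Call $x^*$ *badly learned* if $\mathbb E_{\sigma,\zeta}\|(\hat D_\sigma-D_\sigma)(x^*+\sigma\zeta)\|^2>r'^2$. Since $\sigma^2\le r'^2/H$, assumption (1) and Markov's inequality show that these points have mass at most $\epsilon_s^2/H$. Fix $x^*\in\mathcal X$ that is not badly learned. By Lemma B.5, $\hat D_\sigma(x^*+\sigma\zeta)$ has mean squared error at most $10r'^2$. Its error therefore exceeds $r/100$ with probability at most $0.1$.

*The list contains a good point.* Write $x^*=P(x^*-x)+bx$, where $b=1$ if $P=I$ and $b=\langle x,x^*\rangle$ otherwise. Condition on a residual $e$ as in Lemma B.4, and take the grid point nearest to $(\chi,b)$. Our choice of $m'$ makes $\nu^2\alpha/\sigma^2$ smaller than any desired constant, so this point is not skipped.

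The resulting $v$ is Gaussian. Its mean is $x^*+O(c\sigma)$, and its covariance is $\sigma^2I-\nu^2ff^\top/\hat\chi^2$ up to a negligible error. By Pinsker's inequality, its law is within $0.1$ of $\mathcal N(x^*,\sigma^2I)$ in total variation. Each repetition thus yields a point within $r/100$ of $x^*$ with probability at least $1/2$. Outside probability $2^{-t-10}$, the list contains such a point $z^\circ$.

*The selected point is good.* In step 2, the conditional mean of $x+g$ is within $r/100$ of $x^*$. This follows from Lemma B.4 and, when $P\ne I$, from
$$|\langle x,x^*\rangle-1|\le r^2/2+2\cdot10^{-4}\epsilon^3\le r/(2C_0)+r/1000.$$
The fluctuation of $x+g$ is Gaussian, is independent of the list, and has covariance at most $(cr^2/H)I$.

The list has at most $e^{O(H)}$ elements, since $H\ge\log(10/r)\gtrsim t+1$. Hence, outside probability $e^{-10H}$, the fluctuation has inner product at most $r/100$ with every direction $(z-z^\circ)/\|z-z^\circ\|$, for $z\ne z^\circ$ in the list. The selected $z$ satisfies $\|z-x-g\|\le\|z^\circ-x-g\|$. So either $z=z^\circ$ or
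$$\|z-z^\circ\|\le2\Big\langle\frac{z-z^\circ}{\|z-z^\circ\|},\,x+g-z^\circ\Big\rangle\le\frac{6r}{100}.$$
Thus $\|z-x^*\|\le0.07r$, and $z/\|z\|$ is within $r/2$ of $x^*$.

After the last round the latent error is at most $\epsilon/2$. We output the image of the last iterate under $F$, which is 2-Lipschitz. Apart from badly learned points, the failure probabilities sum to less than $0.01$. Round $t$ uses $(t+11)m'$ measurements. ∎

### B.6 What a subspace can see

Adopt the hypotheses of Theorem A.2(a), and note that they imply $r\ge1/L$. Let $N$ be the network formed by the first $D=j-1$ layers. Fix it on the event of Lemma B.2. Call a unit vector $x$ *visible* from a subspace $V$ if
$$\|P_VN(x)\|^2>K_D(0)+\frac{C_1\sqrt\lambda}{rD^3},$$
where $C_1$ is a large absolute constant.

**Lemma B.6.** *Let $\dim V\le2T$. Every probability measure on the points visible from $V$ gives mass at least $e^{-H/2}$ to some ball of radius $r/4$.*

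*Proof.* Put $S=2TL^6$, $\eta=H^{-1/4}$, $\rho=r/8$ and $s=\lceil2\sqrt H\log(1/\rho)\rceil$. For a subspace $U\subset\mathbb R^p$, write $x=x_U+x_\perp$.

Start with $U=\{0\}$. Suppose some unit $e\perp U$ makes the event $|\langle x,e\rangle|\ge\eta\|x_\perp\|$ have probability at least $1/S$. Then condition on this event and add $e$ to $U$. Repeat for at most $s$ steps. Each step multiplies $\|x_\perp\|^2$ by at most $1-\eta^2$ on the retained points.

Suppose the final measure gives mass at least $1/2$ to $\{\|x_\perp\|\le\rho\}$. This holds in particular if all $s$ steps were taken. That set is covered by $(3/\rho)^s$ balls of radius $2\rho$. One of them has original mass at least $\frac12(3S/\rho)^{-s}$. This is at least $e^{-H/2}$, because $s\log(3S/\rho)\lesssim\sqrt H\log^2(2TL)$.

Otherwise, condition further on $\|x_\perp\|>\rho$, and call the resulting measure $\nu$. We derive a contradiction. The loop stopped early, so independent $x,x'\sim\nu$ satisfy
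$$|\langle x_\perp,x'_\perp\rangle|\le\eta\|x_\perp\|\|x'_\perp\| \tag{3}$$
outside probability $2/S$.

Write $K_D(q)=\sum_la_lq^l$ and $i_0=\lceil2\log S/\log H\rceil\lesssim\lambda$. Expand
$$K_D(\langle x,x'\rangle)=\sum_la_l\sum_{i\le l}\binom li\langle x_U,x_U'\rangle^{l-i}\langle x_\perp,x'_\perp\rangle^i=K_{\rm lo}+K_{\rm hi},$$
where $K_{\rm lo}$ collects the terms with $i<i_0$. Since $\|x_U\|\|x_U'\|+\|x_\perp\|\|x'_\perp\|\le1$, we always have $|K_{\rm hi}|\le1$. Under (3) we have $|K_{\rm hi}|\le\eta^{i_0}\le S^{-1/2}$. So $K_{\rm hi}$ has Hilbert–Schmidt norm at most $\sqrt{3/S}$ on $L^2(\nu)$.

The kernel $K_{\rm lo}$ is positive semidefinite. An exponential moment bound gives
$$\Pr[\mathrm{Bin}(l,\|x_\perp\|^2)<i_0]\le3\big(1-\rho^2/(2i_0)\big)^l.$$
By (2), the diagonal of $K_{\rm lo}$ is therefore at most
$$K_D(0)+3\big[K_D(1-\rho^2/(2i_0))-K_D(0)\big]\le K_D(0)+O\big(\sqrt\lambda/(rD^3)\big).$$

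Now $\mathbb E_\nu\|P_VN(x)\|^2$ is at most the sum of the top $2T$ eigenvalues of $\mathbb E_\nu NN^\top$. These are also the top eigenvalues of the kernel $\langle N(x),N(x')\rangle$ on $L^2(\nu)$. That kernel is uniformly within $\delta\le S^{-1/2}$ of $K_{\rm lo}+K_{\rm hi}$. Hence
$$\mathbb E_\nu\|P_VN(x)\|^2\le\operatorname{tr}K_{\rm lo}+\sqrt{2T}\,\big(\sqrt{3/S}+\delta\big)\le K_D(0)+O\big(\sqrt\lambda/(rD^3)\big).$$
For large $C_1$, this contradicts visibility. ∎

Call $x$ *light* if $h(x,r)\ge H$. Points of the shell whose normalizations lie in one ball of radius $r/4$ are within $r$ of each other. So the light ones among them have mass at most $e^{-H}$. Applying the lemma to $\mu$ conditioned on light visible points gives
$$\mu\{x\text{ light}:\ x/\|x\|\text{ is visible from }V\}\le e^{-H/2}. \tag{4}$$

### B.7 Removing adaptivity

Let $W$ be a standard Gaussian matrix, $\phi$ a fixed vector, and $v_0$ a fixed unit vector. Put $b=Wv_0$, $g=W\phi$ and $c_*=\langle v_0,\phi\rangle$. For $0<t<\|\phi\|^2-c_*^2$, write
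$$g=c_*b+\beta+\beta',$$
where $b,\beta,\beta'$ are independent centered Gaussian vectors and $\beta\sim\mathcal N(0,tI)$.

Let $Y$ be generated from $(b,g)$ by any channel. An algorithm sees $(b,Y)$ and requests $Wv_1,Wv_2,\dots$. We *halt* it, without answering, at the first request for which $V=\operatorname{span}(v_0,\dots,v_i)$ satisfies $\|P_V\phi\|^2>c_*^2+t$.

**Lemma B.7.** *The halted transcript can be simulated from $(b,Y,\beta)$ and independent randomness, preserving its joint law with $(b,g,Y)$. The simulator does not depend on the channel.*

*Proof.* We may take $v_0,v_1,\dots$ orthonormal. Put $c_i=\langle v_i,\phi\rangle$ and $t_i=c_1^2+\dots+c_i^2$. Realize $g-c_*b$ as the value at time $\|\phi\|^2-c_*^2$ of a Brownian motion $B$ with $B(t)=\beta$. Answer request $i$ by $(B(t_i)-B(t_{i-1}))/c_i$, or by a fresh standard Gaussian vector if $c_i=0$.

Condition on $b,g,Y$ and the earlier answers $b_1,\dots,b_{i-1}$. Put $u=\|\phi\|^2-c_*^2-t_{i-1}$ and $Z=g-c_*b-\sum_{l<i}c_lb_l$. The true answer has law $\mathcal N(c_iZ/u,(1-c_i^2/u)I)$ by Gaussian conditioning. The simulated answer has the same law, by the Markov property of the Brownian bridge.

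Before halting, only $B|_{[0,t]}$ is used. Given $\beta$, this path is a bridge independent of $(b,g,Y)$. ∎

### B.8 Comparison with a null model

Fix $X,X',R\in\mathbb R^n$ and $\varsigma>0$. Let $Q$ be the law of $(A,AR+\varsigma\zeta)$. Let $\Lambda_X$ be the density, with respect to $Q$, of the law of $(A,AX+\tau\zeta)$. Put
$$a=\|X-R\|^2+\tau^2,\qquad a'=\|X'-R\|^2+\tau^2,\qquad q=\langle X-R,X'-R\rangle.$$

**Lemma B.8.** *If $\varsigma^2\ge\max(a,a')$, then $\mathbb E_Q\Lambda_X\Lambda_{X'}=\Psi^m$, where*
$$\Psi=\frac{\varsigma^2}{\sqrt{(\varsigma^2-q)^2-(\varsigma^2-a)(\varsigma^2-a')}}\le\frac{\varsigma^2}{\tau^2}.$$

*Proof.* Each row contributes $\int\varphi(u,u)/\varphi_\varsigma(u)\,du$. Here $\varphi$ is the centered Gaussian density with variances $a,a'$ and covariance $q$, and $\varphi_\varsigma$ is the density of $\mathcal N(0,\varsigma^2)$. This Gaussian integral equals $\Psi$.

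For the bound, put $e=\varsigma^2-(a+a')/2\ge0$. Then $\varsigma^2-q\ge e+\tau^2$ and $(\varsigma^2-a)(\varsigma^2-a')\le e^2$, so the radicand is at least $\tau^4$. ∎

**Proof of Theorem A.2(a).** Put $\gamma=\sqrt\lambda/(rL)$, which lies between $1/L$ and a small constant.

*The halting rule.* Let $\bar K=\mathbb EK_D(\langle\xi,\xi'\rangle)$ for independent uniform $\xi,\xi'\in S^{p-1}$. Convexity gives $\bar K\ge K_D(0)$, and symmetry gives $1-\bar K\ge(1-K_D(0))/2$. So $1-\bar K\asymp D^{-2}$.

Let $v_0$ be the unit vector along $\mathbb EN(\xi)$. For every $x$ in the shell, Lemma B.2 gives
$$\|N(x)\|^2=1+O(L^{-3}),\qquad\langle v_0,N(x)\rangle=\sqrt{\bar K}+O(L^{-3}).$$
Fix $x$, and use Section B.7 with $W=W_j$, $\phi=N(x)$ and $t=C_2\sqrt\lambda/(rD^3)$. For large $C_2$, halting implies that $x/\|x\|$ is visible from the span of $v_0$ and all $T$ requests of the unhalted run. The hypothesis on $j$ gives $t\le(1-\bar K)/4$.

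*The null model.* Let $F^+(g)$ be the output of $F$ when the preactivation at layer $j$ is $g$, and put $K^+=K_{L-D}$. With independent standard Gaussian vectors $\zeta_i$, define
$$R=\frac1w\sum_{i\le w}F^+\big(\sqrt{\bar K}\,b+\sqrt{1-\bar K}\,\zeta_i\big),\qquad X=F^+(g),\qquad X'=F^+(g'),$$
where $g'$ is $g$ with $\beta'$ resampled. Note that $X=F(x)$, while $R$ does not depend on $x$.

Any two of these $w+2$ preactivations are distributed as the images of two fixed vectors in $\mathbb R^2$ under a Gaussian matrix. Up to $O(L^{-3})$, those vectors have unit norm and inner product $\bar K$. The one exception is the pair $(g,g')$, whose inner product is $\bar K+t$.

Put $s^2=1-K^+(\bar K)$. Apply Lemma B.2 with $p=2$ to every pair. Outside probability $\omega=e^{-w^{1/40}}$,
$$\begin{gathered}\big|\|X-R\|^2-s^2\big|,\ \big|\|X'-R\|^2-s^2\big|\le\delta':=CL^{-3},\\ \langle X-R,X'-R\rangle\le K^+(\bar K+t)-K^+(\bar K)+\delta'\lesssim\gamma s^2.\end{gathered} \tag{5}$$
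The last step uses Lemma B.1, which gives $s\asymp1/L$ and $(K^+)'\lesssim(D/L)^3$ on $[\bar K,\bar K+t]$.

Let $Y$ consist of $A$, $y$, the $\zeta_i$, and the weights above layer $j$. Under $P_x$ we have $y=AX+\tau\zeta$. Under $Q$ we set $y=AR+\varsigma\zeta$, with $\varsigma^2=s^2+\delta'+\tau^2$. Both are channels as in Lemma B.7.

Let $\mathcal G$ and $\mathcal G'$ be the two events in the first line of (5). On $\mathcal G\cap\mathcal G'$, Lemma B.8 gives $\Psi\le3/\tau^2$. When all of (5) holds, $\Psi\le1+O(\gamma)$. The width assumption gives $\omega(3/\tau^2)^m\le\sqrt\omega$. Therefore
$$\mathbb E_Q\big(\mathbb E_{\beta'}[\Lambda_X1_{\mathcal G}]\big)^2=\mathbb E[\Psi^m1_{\mathcal G}1_{\mathcal G'}]\le2e^{O(\gamma m)}.$$

*Halting is unlikely.* By Lemma B.7, the halting probability under either law is the expectation of the same $[0,1]$-valued function of $(b,Y,\beta)$. Under $Q$, this triple is independent of $\beta'$. Cauchy–Schwarz gives
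$$P_x(\text{halt})\le\omega+\big(2e^{O(\gamma m)}\,Q(\text{halt for }x)\big)^{1/2}.$$
The law of the unhalted run under $Q$ does not depend on $x$. By (4), the integral of $Q(\text{halt for }x)$ over light $x$ is at most $e^{-H/2}$. Since $\gamma m\le cH$, Jensen's inequality gives
$$\int_{\rm light}P_x(\text{halt})\,d\mu\le\omega+e^{-H/5}.$$

*Without halting, recovery is unlikely.* Under $Q$, the simulated transcript and $(b,Y,\beta)$ are jointly independent of $\beta'$. An output within $s/2$ of both $X$ and $X'$ forces $\|X-X'\|\le s$. Cauchy–Schwarz therefore gives
$$P_x\big(\text{no halt},\ \mathcal G,\ \|\hat X-X\|\le s/2\big)^2\le\mathbb E\big[\Psi^m1_{\mathcal G}1_{\mathcal G'}1_{\|X-X'\|\le s}\big]\le\sqrt\omega.$$
The last step holds because (5) implies $\|X-X'\|^2\ge(2-O(\gamma))s^2>s^2$. Adding the probabilities of all exceptional events proves the claim. ∎

**Proof of Theorem A.2(b).** Fix $F$ as in Lemma B.2, and let $R=F(e_1)$. Then $\|F(x)-R\|^2\le C/L^2$ on the shell. Lemma B.8 with $\varsigma^2=C/L^2+\tau^2$ gives $\mathbb E_Q\Lambda_{F(x)}^2\le(\varsigma/\tau)^{2m}$.

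Under $Q$, the output is independent of $x^*$. By Lemmas B.1(1) and B.2, the points $x$ with $\|F(x)-\hat X\|\le2\epsilon$ form a set of diameter at most $C\epsilon$. Those among them with $h(x,C\epsilon)\ge H$ have mass at most $e^{-H}$. Cauchy–Schwarz concludes the proof. ∎

### B.9 Completing the proof

**Proof of Theorem 3.1.** For part 1, let $x_0$ be a normalized sample from $\mu$, and let $r_0=\operatorname{diam}\operatorname{supp}\mu+\epsilon$. There are $O(\log2L)$ rounds. Apply Theorem A.1 with
$$H_t=\frac{cm}{(1+Lr_t)\log^2(2L)}.$$
The assumed lower bound on $m$ gives $H_t\ge\log(10/r_t)$ and $\sum_t1/H_t\le0.01$. Every $x$ in the support with $M_{\epsilon/2000}(x)\le c'm/\log^2(2L)$ belongs to $\mathcal X$.

For part 2, put $\Pi=C\log^4(2TpL)$ and suppose $M_{C\epsilon}(x^*)\ge C\Pi m$. The function $h(x^*,\cdot)$ is nonincreasing and vanishes beyond the diameter. So some $r=2^iC\epsilon\le1$ satisfies
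$$h(x^*,r)\ge H_r:=\frac{\Pi m}{1+Lr}\ge\Pi.$$
If $Lr\ge C\sqrt\lambda$, apply Theorem A.2(a) with $j=L$ and $T(p+1)$ products. Otherwise $H_r/m$ exceeds a large constant, and Theorem A.2(b) applies. Take a union bound over the $O(\log2L)$ values of $r$. ∎

**Proof of Theorem A.3.** For the first two parts, condition on $G_1$ as in Lemma B.2. Let $\mu$ be the law of $G_1(z^*)$, which is supported on the required shell, and let $F=G_2$.

*Part 1.* Normalize $G_1(e_1)$ to obtain $x_0$. By Lemma B.1 we may take $r_0\asymp1/(\ell+1)$. Since $G_1$ is 2-Lipschitz, $h(x,r)\le k\log(C/r)$ on the support. So we may take $H_t=Ck(t+1)\log(\ell+2)$. Every round has $dr_t\gtrsim1$, and therefore
$$\sum_t(t+1)(1+Lr_t)H_t\lesssim kd\,r_0\log(\ell+2)\sum_t(t+1)^22^{-t}\lesssim m_\ell.$$
Also $\sum_t1/H_t=o(1)$. Apply Theorem A.1 to the first $O(m_\ell)$ measurements.

*Part 2.* Let $r=c/(\ell+1)$. By Lemmas B.1 and B.2, $\|G_1(z)-G_1(z')\|\le r$ forces $\angle(z,z')\le1/(\ell+2)$. A cap of angular radius $\theta\le1$ has measure at most $\theta^{k-1}$. Hence
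$$h(x,r)\ge H:=(k-1)\log(\ell+2)$$
on the support. With $T(p+1)$ products we have $\lambda\lesssim a$. If $\ell+1\le cd/\sqrt a$, Theorem A.2(a) with $j=L=d-\ell$ proves the claim.

Otherwise $m_\ell\lesssim\sqrt a\,k\log d$. In this case apply Theorem A.2(b) to the whole network $G$ with the uniform prior, for which $h(z,C\epsilon)\gtrsim k\log d$.

*Part 3.* Apply Theorem A.2(a) to $F=G$ with the uniform prior, $j=\ell$, $r=1/4$ and $H=(k-1)\log2$. Each pass through $G_1$ costs $k+1$ products with $W_\ell$, and the weights of $G_2$ are among those given to the algorithm. Here $\lambda\lesssim a$ and $LrH\asymp kd$, which proves the claim. ∎
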